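\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title{A proof of convergence for gradient descent in the training of\\ shallow residual ReLU networks for almost all\\ Lipschitz continuous target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General convergence theorems for gradient descent in the training of ReLU networks under the true risk assume that the parameters stay bounded. For constant target functions this assumption follows from a Lyapunov function of Cheridito, Jentzen, Riekert, and Rossmannek. We extend their approach to almost all Lipschitz continuous target functions, in every input dimension and for every width. We consider networks with one hidden layer, trainable biases, and an affine skip connection fitted by least squares, and we assume that no outer weight initially exceeds the norm of the corresponding inner parameters. We prove that gradient descent stays bounded, that the realization functions converge uniformly to the realization of a critical point, and that the risks converge at rate $o(1/n)$. The target function need not be analytic or semialgebraic. The Lyapunov function is the squared parameter norm with one logarithmic correction for each kink of the limit.
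\end{abstract}

\tableofcontents

\section{Introduction}

Cheridito, Jentzen, Riekert, and Rossmannek \cite{CJRR} proved that gradient descent (GD) for shallow ReLU networks stays bounded and drives the risk to zero if the target function is constant. They proposed to advance from there to general target functions, for which their Lyapunov function gives only the bound $O(t^{1/2})$ on the norm of a gradient flow (GF).

Boundedness has remained the missing step. The risk of a bounded GF converges to the risk of a critical point \cite{JR}, and for piecewise polynomial data every non-divergent GF converges \cite{EJRW}. Boundedness for Lipschitz continuous targets is posed as an open problem in \cite{EJRWn}, where it is proved for a normalized flow with one input and one hidden neuron. It is also known for a model in which only biases are trained \cite{IJR}. Other results avoid the question by selecting the best of many random initializations \cite{JRmin}. Trajectories can diverge for discontinuous targets \cite{GJL} and for smooth activation functions \cite{KGDJ,Mar}. For definable $C^1$ risk functions a divergent GF converges in direction \cite{DJKu}, which does not determine the behavior of the realization functions. Finally, global minimizers exist for shallow \emph{residual} ReLU networks, that is, for networks with an affine skip connection \cite{DJK}.

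This article proves boundedness and convergence of GD for residual networks and almost all Lipschitz continuous target functions.

\begin{theorem}\label{thm:main}
Let $d,H\in\mathbb N$, let $\Omega=[-1,1]^d$, and let $f_0\colon\Omega\to\R$ be Lipschitz continuous. For Lebesgue-almost every polynomial $P$ of degree at most $8d+4H$ the following holds with $f=f_0+P$. For $z=(w_j,b_j,v_j)_{j=1}^H\in(\R^d\times\R\times\R)^H$ let
\[
N^z(x)=u^z(x)+\sum_{j=1}^Hv_j\max\{w_j\cdot x+b_j,0\},\qquad \cL(z)=\int_\Omega(N^z-f)^2\,dx,
\]
where $u^z$ is the affine function which minimizes this integral, and let $V(z)=1+|z|^2$. Let $\bar\gamma>0$ be sufficiently small in terms of $d$, $H$, and $\sup|f|$, and let $\underline\gamma>0$. Assume that $\Theta_0$ satisfies $v_j^2\le|w_j|^2+b_j^2$ for all $j$ and that, for all $n\in\mathbb N_0$,
\begin{equation}\label{eq:gd}
\Theta_{n+1}=\Theta_n-\gamma_n\nabla\cL(\Theta_n),\qquad
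\frac{\underline\gamma}{\max_{m\le n}V(\Theta_m)}\le\gamma_n\le\frac{\bar\gamma}{V(\Theta_n)}.
\end{equation}
Then
\begin{enumerate}[(i)]
\item $\cL$ is differentiable at every $\Theta_n$ and $\sup_n|\Theta_n|<\infty$,
\item there is a critical point $z_*$ of $\cL$ such that $N^{\Theta_n}\to N^{z_*}$ uniformly on $\Omega$,
\item $\sum_n(\cL(\Theta_n)-\cL(z_*))<\infty$ and $0\le\cL(\Theta_n)-\cL(z_*)=o(1/n)$, and
\item $\Theta_n$ converges if $f_0$ is piecewise polynomial on finitely many polyhedra.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:generic} and Theorem~\ref{thm:gd}. Theorem~\ref{thm:gf} is its counterpart for GF.

We comment on the hypotheses. The polynomial $P$ can be an arbitrarily small random perturbation, so the good targets are prevalent in the sense of \cite{HSY}. The exceptional null set does not depend on $\Theta_0$ or on the learning rates. We do not know whether it is empty.

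Eliminating $u^z$ is the classical method of variable projection \cite{GP}. Since $1,x_1,\dots,x_d$ are orthogonal on $\Omega$, it amounts to one gradient step with fixed learning rates for these $d+1$ coefficients. Proposition~\ref{prop:plain} shows that an outer bias cannot replace the affine part.

The upper bound in \eqref{eq:gd} has the form of the condition in \cite{CJRR}, evaluated at the current iterate. One may keep the learning rate fixed and halve it only when this bound requires it. By (i) it is then eventually constant. The condition on $\Theta_0$ holds, for example, if the outer weights start at zero. We do not claim that $z_*$ is a global minimizer, and the bound in (i) is not explicit.

We next describe the proof. When parameters grow, neurons can merge and create jumps or thin spikes, and kinks can accumulate at $\partial\Omega$. We split the realization into a piecewise affine function, possibly with jumps, and a remainder $B$ of small support. For almost all targets the stationary functions of the first kind are non-degenerate. We show that $B$ moves them by only $o(\|B\|_{L^2})$, while the derivative of $V$ contains a dissipative term of order $\|B\|_{L^2}^2$. This yields a logarithmic a priori bound, convergence of the realizations, and continuity of their limit. If the limit has kinks of amplitudes $\mu_1,\dots,\mu_k$, then
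\begin{equation}\label{eq:W}
V-4\sum_{i=1}^k|\mu_i|\Phi_i
\end{equation}
is a Lyapunov function up to summable relative errors. Here $\Phi_i$ is the logarithmic size of a neuron at the $i$-th kink. For $k=0$ the argument corresponds to the estimates of \cite{CJRR} and \cite[Section~4]{JR}. Adding functions with jumps to the network class is an idea we take from \cite{DJK}.

Section~\ref{sec:reg} contains the framework. Section~\ref{sec:gen} establishes non-degeneracy for almost all targets, and Section~\ref{sec:lyap} proves the main estimate. Section~\ref{sec:conv} treats GD and GF. Section~\ref{sec:plain} concerns networks without the affine part.

\section{Regularity properties of the risk function and its gradient}\label{sec:reg}

This section fixes the notation and records a descent estimate. Positive constants $c,C$ may change from line to line.

\subsection{Mathematical description of residual ReLU networks}

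\begin{setting}\label{set}
Let $d,H\in\mathbb N$, $\Omega=[-1,1]^d$, and $\sigma(t)=\max\{t,0\}$, and let $f\colon\Omega\to\R$ be Lipschitz continuous. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. Let $\Aff_d$ be the space of affine functions on $\R^d$, with the Euclidean product $\cdot$ and norm $|\cdot|$ of the coefficients. Let $\Pi$ be the $L^2(\Omega)$-orthogonal projection onto $\Aff_d$. For $z=(\theta_j,v_j)_{j=1}^H\in(\Aff_d\times\R)^H$ put
\[
N^z=\Pi f+(1-\Pi)\sum_jv_j\sigma(\theta_j),\quad r^z=N^z-f,\quad \cL(z)=\|r^z\|^2,\quad V(z)=1+|z|^2.
\]
Define $M_j\in\Aff_d$ by $M_j\cdot\ell=\langle r^z,\ind_{\{\theta_j>0\}}\ell\rangle$ for $\ell\in\Aff_d$, and put
\[
\cG(z)=(2v_jM_j,\ 2M_j\cdot\theta_j)_{j=1}^H,\qquad \varrho(z)=V(z)^{1/2}|\cG(z)|.
\]
Finally, let $\beta_j(z)=|\theta_j|^2-v_j^2$ and $\cC=\{z\colon\beta_j(z)\ge0\text{ for all }j\}$.
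\end{setting}

Setting~\ref{set} is in force up to the end of Section~\ref{sec:conv}. Since $r^z$ is orthogonal to $\Aff_d$, homogeneity gives the identity underlying \cite{CJRR}:
\begin{equation}\label{eq:euler}
z\cdot\cG(z)=4\langle r^z,N^z\rangle,\qquad\text{and hence}\qquad 4|\langle r^z,N^z\rangle|\le\varrho(z).
\end{equation}
A \emph{flip} replaces one $\theta_j$ by $-\theta_j$. Because $\sigma(t)-\sigma(-t)=t$, a flip preserves $N^z$ and $|\cG(z)|$ and replaces $M_j$ by $-M_j$.

\subsection{A descent estimate}

\begin{lemma}\label{lem:descent}
The function $\cL$ is differentiable at every $z\in\cC$ with gradient $\cG(z)$, and $\cG|_\cC$ is continuous. There is $\bar\gamma\in(0,1]$, depending only on $d$, $H$, and $\sup|f|$, with the following property. If $z\in\cC$, $0<\gamma\le\bar\gamma/V(z)$, and $z'=z-\gamma\cG(z)$, then $z'\in\cC$ and
\[
\cL(z')\le\cL(z)-\tfrac\gamma2|\cG(z)|^2,\qquad|\cG(z')|\le2|\cG(z)|,\qquad|\beta_j(z')-\beta_j(z)|\le\gamma^2|\cG(z)|^2.
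\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
The first assertions follow by dominated convergence. On $\cC$, $\theta_j=0$ forces $v_j=0$, and such a neuron contributes only at second order.

We have $\sup|r^z|+|M_j|\le CV(z)$. For $\theta\ne0$ the set $\{x\in\Omega\colon|\theta(x)|\le t\}$ has measure at most $Ct/|\theta|$. Let $z\in\cC$ and let $\tilde z$ satisfy $|\tilde\theta_j-\theta_j|+|\tilde v_j-v_j|\le|\theta_j|/2$ for all $j$. If $\theta_j\ne0$, then
$|\tilde M_j-M_j|\le C|z||\tilde z-z|+CV(z)|\tilde\theta_j-\theta_j|/|\theta_j|$. Consequently,
\begin{equation}\label{eq:lip}
|\cG(\tilde z)-\cG(z)|\le CV(z)|\tilde z-z|.
\end{equation}
For small $\bar\gamma$ this applies on the segment from $z$ to $z'$ and gives the first two inequalities. The remaining claims follow from
\[
\beta_j(z')=\beta_j(z)+4\gamma^2\bigl(v_j^2|M_j|^2-(M_j\cdot\theta_j)^2\bigr)\ge(1-4\gamma^2|M_j|^2)\beta_j(z).\qedhere
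\]
\end{proof}

\section{Non-degeneracy for almost all target functions}\label{sec:gen}

We now enlarge the class of realizations by allowing jumps. We then show that its stationary points are non-degenerate for almost all targets.

\subsection{Realization functions with jumps}

Let $0\le k\le H$. For each $i\in\{1,\dots,k\}$ single out one coordinate $s_i$ of $x$ and write $y_i$ for the others. A \emph{configuration} is a tuple $\vt=(u,(q_i,m_i,J_i)_{i=1}^k)$ with $u\in\Aff_d$, $q_i,J_i\in\Aff_{d-1}$, and $m_i\in\R$. We require that the \emph{interfaces} $\Gamma_i=\{s_i=q_i(y_i)\}$ are distinct and meet the interior of $\Omega$. Put
\[
D_i=m_i(s_i-q_i)+J_i,\qquad N^\vt=u+\sum_{i=1}^k\ind_{\{s_i>q_i\}}D_i,\qquad\Lambda(\vt)=\|N^\vt-f\|^2.
\]
For $\ell\in\Aff_d$ and $\phi,\phi'\in\Aff_{d-1}$ let
\[
A_0(\ell)=\langle N^\vt-f,\ell\rangle,\quad A_i(\ell)=\langle N^\vt-f,\ind_{\{s_i>q_i\}}\ell\rangle,\quad S_i(\phi,\phi')=\int_{\Gamma_i\cap\Omega}\bar r\,\phi\phi'\,dy_i,
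\]
where $\bar r$ is the mean of the two traces of $N^\vt-f$. For $d=1$, integrals over hyperplanes are point evaluations.

These forms are locally Lipschitz continuous in $\vt$. Indeed, $f$ is Lipschitz continuous, and on a bounded set the indicator of $\{\lambda>0\}$ depends locally Lipschitz continuously in $L^1$ on a non-zero affine function $\lambda$. The affine functions defining the other interfaces and the facets of $\Omega$ have non-zero restrictions to $\Gamma_i$.

In the variables $(u,D_i,q_i)$ the partial derivatives of $\Lambda$ are $2A_0$, $2A_i$, and $-2S_i(J_i,\cdot)$. Thus $\nabla\Lambda$ is locally Lipschitz continuous. We call $\vt$ \emph{stationary} if $\nabla\Lambda(\vt)=0$.

\begin{definition}
The target $f$ is \emph{regular} if every stationary configuration $\vt$, for every $k\le H$ and every choice of coordinates, has the following properties.
\begin{enumerate}
\item[(R1)] No $D_i$ is zero.
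\item[(R2)] No $\Gamma_i$ contains a vertex of $\Omega$.
\item[(R3)] There is $c>0$ with $|\nabla\Lambda(\vt')|\ge c|\vt'-\vt|$ for all $\vt'$ near $\vt$.
\end{enumerate}
\end{definition}

By (R3), a regular target has at most countably many stationary configurations.

\subsection{Polynomial perturbations of the target function}

Let $\mathcal P$ be the space of polynomials on $\R^d$ of degree at most $8d+4H$.

\begin{lemma}\label{lem:onto}
Fix a configuration and replace $f$ by $f+P$. As $P$ ranges over $\mathcal P$, the tuple $(A_0,\dots,A_k,S_1,\dots,S_k)$ ranges over all tuples of linear forms on $\Aff_d$ and symmetric bilinear forms on $\Aff_{d-1}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:onto}]
We argue by duality. Let $\ell_0,\dots,\ell_k\in\Aff_d$ and let $\pi_i(y_i)$ be polynomials of degree at most two with
\[
\langle P,\ell_0\rangle+\sum_i\langle P,\ind_{\{s_i>q_i\}}\ell_i\rangle+\sum_i\int_{\Gamma_i\cap\Omega}P\pi_i\,dy_i=0\qquad(P\in\mathcal P).
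\]
We must show that they all vanish. Fix $i\ge1$, write $s=s_i$, and let $\chi=\prod_l(1-x_l^2)\prod_{i'\ne i}(s_{i'}-q_{i'})$. Take $P=\partial_s^2Q$ with $Q=\chi^4\tilde Q$ and $\deg\tilde Q\le4$. Two integrations by parts leave
\[
\int_{\Gamma_i\cap\Omega}\bigl(Q\,\partial_s\ell_i-\ell_i\,\partial_sQ+\pi_i\,\partial_s^2Q\bigr)\,dy_i=0.
\]
The choice $\tilde Q=(s-q_i)^2\pi_i$ gives $\pi_i=0$. Next $\tilde Q=(s-q_i)\ell_i$ gives $\ell_i|_{\Gamma_i}=0$, and $\tilde Q=1$ gives $\partial_s\ell_i=0$. Finally, $P=\ell_0$ gives $\ell_0=0$.
\end{proof}

\begin{prop}\label{prop:generic}
For almost every $P\in\mathcal P$ the target $f+P$ is regular.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We use the standard parametric transversality argument in a Lipschitz form. Fix $k$, the coordinates, and a set $I\subseteq\{1,\dots,k\}$. There are finitely many such choices. The configurations with $J_i\ne0$ exactly for $i\in I$ form an open subset $X$ of a space of dimension $\nu=(d+1)(k+1)+d|I|$. On $X$, stationarity for the target $f+P$ means that
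\[
F(\vt,P)=\bigl(A_0,\dots,A_k,(S_i(J_i,\cdot))_{i\in I}\bigr)\in\R^\nu
\]
vanishes. By Lemma~\ref{lem:onto} the affine map $F(\vt,\cdot)$ is onto. Hence $X$ is covered by countably many open sets on each of which, after splitting $P=(P_1,P_2)$,
\[
F(\vt,P)=L(\vt)\bigl(P_1-\Psi(\vt,P_2)\bigr).
\]
Here $L(\vt)$ is invertible, and $L$ and $\Psi$ are locally Lipschitz continuous.

Consider the map $(\vt,P_2)\mapsto P=(\Psi(\vt,P_2),P_2)$ between spaces of equal dimension. Discard the points at which one of the following occurs:
\begin{enumerate}[(a)]
\item some $m_i$ vanishes or some $\Gamma_i$ contains a vertex,
\item $\det S_i=0$ for some $i\notin I$,
\item the map is not differentiable or has a singular derivative.
\end{enumerate}
The points in (a) form a null set. So do those in (b): for fixed $\vt$, Lemma~\ref{lem:onto} shows that $\det S_i$ is a non-zero polynomial in $P_2$. By Rademacher's theorem and the area formula, the image of all discarded points is a null set.

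Let $P$ lie outside these countably many null sets, and let $\vt\in X$ be stationary. Then (R1) and (R2) hold, and $|F(\vt'',P)|\ge c|\vt''-\vt|$ for $\vt''\in X$ near $\vt$. Let $\vt'$ be any configuration near $\vt$. For $i\notin I$ the invertibility of $S_i$ gives $|J_i'|\le C|\nabla\Lambda(\vt')|$. Setting these $J'_i$ to zero produces $\vt''\in X$ with $|\vt''-\vt'|+|F(\vt'',P)|\le C|\nabla\Lambda(\vt')|$. This proves (R3).
\end{proof}

\section{Lyapunov type estimates for almost critical points}\label{sec:lyap}

The main result of this section is Proposition~\ref{prop:key}, in which the parameters may be unbounded. We first treat neurons whose kinks approach the boundary.

\subsection{A trace estimate for boundary neurons}

\begin{lemma}\label{lem:trace}
Let hyperplanes $\Gamma_n$ converge to a hyperplane $\Gamma$ which meets the interior of $\Omega$. For $j\le H$ let unit vectors $\lambda_{j,n}\in\Aff_d$ converge to functions which are non-positive on $\Omega$. Let $B_n$ be any linear combination of the $\sigma(\lambda_{j,n})$. Then $\int_{\Gamma_n\cap\Omega}|B_n|=O(\|B_n\|)$. If $\Gamma$ contains no vertex of $\Omega$, this integral is $o(\|B_n\|)$.
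\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
The support of $B_n$ shrinks to $\partial\Omega$, so we may assume $d\ge2$. The zero sets of the $\lambda_{j,n}$ cut $\Omega$ into at most $2^H$ convex cells, on each of which $B_n$ is affine. An affine function $\ell$ on a convex body $K$ satisfies $\sup_K|\ell|\le C_d|K|^{-1/2}\|\ell\|_{L^2(K)}$. It therefore suffices to estimate $|K\cap\Gamma_n|^2/|K|$ for cells $K=K_n$ in the support of $B_n$. We may pass to subsequences.

Let $\rho_n$ and $x_n$ be the radius and center of a largest $(d-1)$-dimensional ball in $K\cap\Gamma_n$. Then $\rho_n\to0$, $x_n\to x_*\in\Gamma\cap\partial\Omega$, and $|K\cap\Gamma_n|\le C\rho_n$. Let $w_n$ be the largest distance from a point of $K$ to $\Gamma_n$. Convexity gives $|K|\ge w_n|K\cap\Gamma_n|/d$, and so
\[
|K\cap\Gamma_n|^2/|K|\le C\rho_n/w_n.
\]
In a fixed neighborhood of $x_*$, the cell $K$ is defined by inequalities $\lambda\ge0$ with $|\lambda|=1$ whose hyperplanes converge to supporting hyperplanes of $\Omega$ at $x_*$. None of these limits is parallel to $\Gamma$. Hence $\lambda(x_n)\ge c\rho_n$ for each inequality, and $w_n\ge c\rho_n$.

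Suppose that $\Gamma$ contains no vertex. Then it does not contain the smallest face of $\Omega$ through $x_*$. Choose a unit vector $e$ parallel to this face and not parallel to $\Gamma$. Every supporting hyperplane at $x_*$ contains the face, so $\partial_e\lambda\to0$. Moving from $x_n$ in the direction $e$ shows that $w_n/\rho_n\to\infty$.
\end{proof}

\subsection{The main estimate}

\begin{prop}\label{prop:key}
Let $f$ be regular, and let $z_n$ satisfy $\sup_n\cL(z_n)<\infty$ and $\varrho_n:=\varrho(z_n)\to0$. After passing to a subsequence and flipping neurons, there are a stationary configuration $\vt=(u,(q_i,m_i,J_i)_{i=1}^k)$ and disjoint non-empty sets $C_1,\dots,C_k$ of neurons with the following properties.
\begin{enumerate}[(i)]
\item $\|N^{z_n}-N^\vt\|\to0$.
\item For $j\in C_i$ the direction $\theta_j/|\theta_j|$ converges to a positive multiple of $s_i-q_i$, and $D_{i,n}:=\sum_{j\in C_i}v_j\theta_j\to D_i$. Every neuron with $M_j\to0$ whose direction converges to a function changing sign in $\Omega$ belongs to some $C_i$.
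\item Choose $j_i\in C_i$ and any further subsequence along which $\max_{j\in C_i}|v_j|=O(|v_{j_i}|)$ for all $i$. Then $M_{j_i}=O(\varrho_n)$. Moreover, there are configurations $\vt_n\to\vt$ with interfaces $\{\theta_{j_i}=0\}$ and affine functions $D_{i,n}$ such that
\begin{multline}\label{eq:key}
\cL(z_n)-\Lambda(\vt)+\tfrac12\|N^{z_n}-N^{\vt_n}\|^2+|\vt_n-\vt|^2\\
\le2\langle r^{z_n},N^{z_n}\rangle-2\sum_{i=1}^kM_{j_i}\cdot D_{i,n}+C\varrho_n^2 .
\end{multline}
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We write $N=N^{z_n}$ and $r=r^{z_n}$, and we often omit $n$. An $O(\cdot)$ or $o(\cdot)$ estimate holds if every subsequence has a further subsequence along which it holds. We therefore pass to subsequences freely.

\emph{Step 1: Decomposition.} Ignore neurons with $\theta_j=0$. We may assume that all other directions converge and that each $M_j$ either tends to zero or stays away from zero. Let $E$ be the sum of $v_j\sigma(\theta_j)$ over the neurons of the second kind. For these $|v_j|\le C|\cG(z_n)|$, so $\sup|E|=O(\varrho_n)$.

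Among the remaining neurons, consider those whose limiting direction does not change sign in $\Omega$. Flip them so that the limit is non-positive, and call their sum $B_0$. Group the others into sets $C_1,\dots,C_k$ according to their limiting hyperplanes $\Gamma_i$. Choose coordinates in which $\Gamma_i$ is a graph, and flip as in (ii). Indices $j_i$ as in (iii) exist along a subsequence; fix any such choice. Put
\[
N_i=\sum_{j\in C_i}v_j\sigma(\theta_j),\qquad N_i'=\ind_{\{\theta_{j_i}>0\}}D_{i,n},\qquad B_i=N_i-N'_i,\qquad B=\sum_{i=0}^kB_i.
\]
Then $N=N^{\vt_n}+B+E$, where $N^{\vt_n}=u_n+\sum_iN_i'$ for some $u_n\in\Aff_d$.

The support of $B$ shrinks to $\partial\Omega\cup\bigcup_i\Gamma_i$. In particular, $\|B\|_{L^1}=o(\|B\|)$. Fix a closed ball in each component of $\operatorname{int}\Omega\setminus\bigcup_i\Gamma_i$. On each ball, $N^{\vt_n}=N-E$ is eventually affine and bounded in $L^2$. Each $D_{i,n}$ is a difference of two of these affine functions. Thus $\vt_n$ is bounded, and we may assume $\vt_n\to\vt$. The limit does not depend on the $j_i$. It also follows that $\|B\|=O(1)$.

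\emph{Step 2: The scales within a cluster.} Fix $i\ge1$ and write $(s,y)=(s_i,y_i)$. For $j\in C_i$ write $v_j\sigma(\theta_j)=a_j\sigma(s-p_j(y))$ with $p_j\in\Aff_{d-1}$. Note that $|a_j|\le|v_j||\theta_j|$. We may assume that each difference $p_j-p_l$ is always zero or has a convergent direction, and that all ratios of non-zero distances $|p_j-p_l|$ converge in $[0,\infty]$.

Define a tree of \emph{groups} with root $C_i$ as follows. For a group $T$ put $\eps_T=\max_{j,l\in T}|p_j-p_l|$. If $\eps_T=0$, then $T$ is a leaf. Otherwise its children are the classes of the relation $|p_j-p_l|=o(\eps_T)$. Order $C_i$ by putting $j_i$ first and the other neurons by decreasing $|v_j|$; we may assume that the order is independent of $n$. Let $j(T)$ be the first element of $T$, and put
\[
p_T=p_{j(T)},\qquad D_T=\sum_{j\in T}a_j(s-p_j),\qquad B_T=\sum_{j\in T}a_j(s-p_j)\bigl(\ind_{\{s>p_j\}}-\ind_{\{s>p_T\}}\bigr).
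\]
Then $B_{C_i}=B_i$, and $B_T=0$ for leaves. For the other groups,
\begin{equation}\label{eq:rec}
B_T=\sum_{U\text{ child of }T}\Bigl[B_U+\bigl(\ind_{\{s>p_U\}}-\ind_{\{s>p_T\}}\bigr)D_U\Bigr].
\end{equation}
From now on $T$ and $T'$ denote groups which are not leaves. The function $B_T$ is supported in the slab $\Sigma_T=\{x\in\Omega\colon|s-p_T|\le\sqrt d\,\eps_T\}$. Introduce $\tau$ by $s=p_T(y)+\eps_T\tau$. Let $h_T$ be the largest coefficient norm of $D_U$ as an affine function of $(\tau,y)$, over the children $U$ with $j(T)\notin U$. Iterating \eqref{eq:rec} gives
\begin{equation}\label{eq:pointwise}
|B_T|\le C\sum_{T'\subseteq T}h_{T'}\ind_{\Sigma_{T'}},\qquad
|\partial_sB_T|\le C\sum_{T'\subseteq T}\frac{h_{T'}}{\eps_{T'}}\ind_{\Sigma_{T'}}.
\end{equation}
Here and below $\partial_s$ is the pointwise derivative, which exists almost everywhere. We claim that, conversely,
\begin{equation}\label{eq:lower}
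\eps_Th_T^2\le C\min\{\|B\|^2,\|B_T\|^2\}.
\end{equation}

In the coordinates $(\tau,y)$, the kinks of a child $U$ converge to a hyperplane $\tau=Q_U(y)$. These limits are distinct for different children. For $j\in C_i\setminus T$ we have $\eps_T=o(|p_j-p_T|)$. Choose a small closed ball of values of $y$ on which
\begin{itemize}
\item the $Q_U$ take pairwise different values,
\item none of the limiting directions of $p_j-p_T$, $j\in C_i\setminus T$, vanishes, and
\item the corresponding points of $\Gamma_i$ lie in $\operatorname{int}\Omega$ and on no other $\Gamma_l$.
\end{itemize}
Over this ball, and for bounded $\tau$, eventually only kinks from $T$ occur and $B=B_i$. Let $U$ be a child with $j(T)\notin U$. Fix two small balls in $(\tau,y)$-space on opposite sides of $\tau=Q_U(y)$, separated by no other limit hyperplane. For large $n$, the function $B$ is affine on each ball, and its two affine pieces differ by $D_U$. The same holds for $B_T$. Since $dx=\eps_T\,d\tau\,dy$, this proves \eqref{eq:lower}.

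By \eqref{eq:pointwise} and \eqref{eq:lower}, $\|B_i\|=O(\|B\|)$ for all $i\ge1$, and hence also for $i=0$. Let $\Gamma'$ be the hyperplane of a facet of $\Omega$, or a hyperplane converging to some $\Gamma_l$ with $l\ne i$. Then $\Gamma'\cap\Sigma_T$ has area $O(\eps_T)$, and so
\begin{equation}\label{eq:trace1}
\int_{\Gamma'\cap\Omega}|B_i|\le C\sum_T\eps_Th_T=o(\|B\|).
\end{equation}
Now foliate $\Sigma_T$ by parallel hyperplanes. Applying \eqref{eq:trace1} to the other clusters and Lemma~\ref{lem:trace} to $B_0$ gives
\begin{equation}\label{eq:trace2}
\frac1{\eps_T}\int_{\Sigma_T}|B-B_i|=
\begin{cases}O(\|B\|)&\text{always},\\ o(\|B\|)&\text{if $\Gamma_i$ contains no vertex.}\end{cases}
\end{equation}

\emph{Step 3: The numbers $h_T$ are bounded.} Suppose that $h=\max_Th_T\to\infty$. We may assume that all ratios $h_T/h$ converge. Choose $T$ maximal under inclusion among the groups for which the limit is positive. We test the residual with
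\[
\psi=\frac{B_T-(s-p_T)\partial_sB_T}{\eps_T}
=\sum_{j\in T}a_j\,\frac{p_T-p_j}{\eps_T}\bigl(\ind_{\{s>p_j\}}-\ind_{\{s>p_T\}}\bigr).
\]
Since $|v_j|\le C|v_{j(T)}|$ for $j\in T$, the second expression gives
\[
|\langle r,\psi\rangle|\le C\sum_{j\in T}|a_j|\bigl(|M_j|+|M_{j(T)}|\bigr)=O(\varrho_n).
\]
On the other hand, $(s-p_T)B_T^2$ is continuous in $s$. Integration by parts, \eqref{eq:pointwise}, and \eqref{eq:lower} give, for large $n$,
\[
\langle B_T,\psi\rangle=\frac{3\|B_T\|^2}{2\eps_T}-\frac1{2\eps_T}\int\bigl[(s-p_T)B_T^2\bigr]_{s=-1}^{s=1}dy\ge ch^2-C\eps_Th^2.
\]
It remains to pair $\psi$ with $r-B_T=(N^{\vt_n}-f+E)+(B-B_i)+(B_i-B_T)$. By \eqref{eq:pointwise},
\[
|\psi|\le Ch\sum_{T'\subseteq T}\eps_{T'}^{-1}\ind_{\Sigma_{T'}},\qquad\text{and so}\qquad\int|\psi|\,ds\le Ch\quad\text{for every }y.
\]
The first summand is bounded and the second is controlled by \eqref{eq:trace2}, so these two contribute $O(h)$. The third is at most $C\sum_{T'\not\subseteq T}h_{T'}\ind_{\Sigma_{T'}}$ in absolute value. If $T'\supsetneq T$, then $h_{T'}=o(h)$. If $T'\cap T=\emptyset$, then $\eps_T+\eps_{T'}=o(|p_T-p_{T'}|)$, so the two slabs meet only over a set of $y$ of measure $o(1)$. The third summand therefore contributes $o(h^2)$. Altogether $\langle r,\psi\rangle\to\infty$, a contradiction.

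\emph{Step 4: The derivative with respect to an interface.} Let $\phi\in\Aff_{d-1}$ with $|\phi|\le1$. Then $\langle r,\phi\,\partial_sN_i\rangle=\sum_{j\in C_i}a_jM_j\cdot\phi=O(\varrho_n)$. Step 3 gives $|B_i|\le C$ and $|\partial_sN_i|\le C+C\sum_T\eps_T^{-1}\ind_{\Sigma_T}$. Put $w=N^{\vt_n}-N_i'-f$, so that $r=N_i+w+(B-B_i)+E$. By \eqref{eq:trace2},
\begin{equation}\label{eq:force}
\langle N_i+w,\phi\,\partial_sN_i\rangle=O(\varrho_n)+O(\|B\|),
\end{equation}
with $o(\|B\|)$ in place of $O(\|B\|)$ if $\Gamma_i$ contains no vertex.

The function $w$ is uniformly bounded. It is piecewise Lipschitz continuous with uniform constants, and it jumps only on the other interfaces of $\vt_n$. Integration by parts on each fiber turns the left side of \eqref{eq:force} into
\[
\int\phi(y)\Bigl(\bigl[\tfrac12N_i^2+wN_i\bigr]_{s=-1}^{s=1}-\int N_i\,dw(\cdot,y)\Bigr)dy.
\]
The same expression with $N_i'$ in place of $N_i$ equals $m_iA_i(\phi)+S_i(J_i,\phi)$, evaluated at $\vt_n$. Their difference is bounded by a constant times the sum of the integrals of $|B_i|$ over $\Omega$, over $\partial\Omega$, and over the other interfaces. By \eqref{eq:trace1} it is $o(\|B\|)$. Furthermore, $N^{\vt_n}-f=r-B-E$ shows that, at $\vt_n$, the forms $A_0$ and $A_i$ differ from $0$ and $M_{j_i}$ by $O(\varrho_n)+o(\|B\|)$. Hence
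\begin{equation}\label{eq:grad}
|\nabla\Lambda(\vt_n)|\le C\sum_i|M_{j_i}|+O(\varrho_n)+O(\|B\|),
\end{equation}
again with $o(\|B\|)$ if no $\Gamma_i$ contains a vertex.

\emph{Step 5: Conclusion.} We have
\begin{equation}\label{eq:rB}
\langle r,B+E\rangle=\langle r,N\rangle-\sum_iM_{j_i}\cdot D_{i,n}.
\end{equation}
The right side tends to zero by \eqref{eq:euler}, and the left side is $\|B\|^2+o(1)$. Thus $\|B\|\to0$, which proves (i). By \eqref{eq:grad}, $\vt$ is stationary. Item (ii) holds by construction.

We now use regularity. Since $|D_{i,n}||M_{j_i}|\le C|z_n||v_{j_i}||M_{j_i}|\le C\varrho_n$, property (R1) gives $M_{j_i}=O(\varrho_n)$. Property (R2) allows us to use the stronger form of \eqref{eq:grad}. Property (R3) then yields
\[
|\vt_n-\vt|=O(\varrho_n)+o(\|B\|)=O(\varrho_n)+o(\|B+E\|).
\]
Finally, $\Lambda(\vt_n)-\Lambda(\vt)=O(|\vt_n-\vt|^2)$ and
\[
\cL(z_n)=\Lambda(\vt_n)+2\langle r,B+E\rangle-\|B+E\|^2.
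\]
Together with \eqref{eq:rB}, these relations prove \eqref{eq:key}.
\end{proof}

\section{Convergence analysis for gradient descent and gradient flow}\label{sec:conv}

We apply Proposition~\ref{prop:key} first to obtain a logarithmic a priori bound and to identify the limit. A second application establishes the Lyapunov property of \eqref{eq:W}.

\subsection{Gradient descent processes}

\begin{theorem}\label{thm:gd}
Let $f$ be regular, let $\bar\gamma$ be as in Lemma~\ref{lem:descent}, let $\underline\gamma>0$, and let $(\Theta_n)$ satisfy $\Theta_0\in\cC$ and \eqref{eq:gd}. Then items (i)--(iii) of Theorem~\ref{thm:main} hold. If $f$ is a finite sum of polynomials multiplied by indicators of closed polyhedra, then $\Theta_n$ converges.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Write $V_n=V(\Theta_n)$, $g_n=|\cG(\Theta_n)|$, $\varrho_n=\varrho(\Theta_n)$, and $X_n=\langle r^{\Theta_n},N^{\Theta_n}\rangle$. By Lemma~\ref{lem:descent}, $\Theta_n\in\cC$ and $\cL(\Theta_n)$ decreases to a limit $\cL_\infty$. With $\Delta_n=\cL(\Theta_n)-\cL_\infty$, that lemma and \eqref{eq:euler} give
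\begin{equation}\label{eq:basic}
\gamma_ng_n^2\le2(\Delta_n-\Delta_{n+1}),\qquad V_{n+1}=V_n-8\gamma_nX_n+\gamma_n^2g_n^2.
\end{equation}
In particular, each $\beta_j(\Theta_n)$ converges to some $\beta_j^\infty\ge0$. Therefore
\begin{equation}\label{eq:bal}
v_j^2\le|\theta_j|^2\le v_j^2+C.
\end{equation}
If some $g_n$ vanishes, the sequence is eventually constant. We thus assume $g_n>0$, and hence $\Delta_n>0$, for all $n$.

\emph{Step 1: A logarithmic bound.} We claim that
\begin{equation}\label{eq:weak}
\Delta_n\le2X_n+C(g_n+\varrho_n^2).
\end{equation}
Otherwise $(\Delta_n-2X_n)/(g_n+\varrho_n^2)\to\infty$ along a subsequence. The numerator is at most $\Delta_0+\varrho_n/2$, so $\varrho_n\to0$ there. Apply Proposition~\ref{prop:key}, with $j_i$ maximizing $|v_j|$ on $C_i$. Its item (i) gives $\Lambda(\vt)=\cL_\infty$. By (R1) and \eqref{eq:bal}, $|v_{j_i}|$ stays away from zero, so $M_{j_i}=O(g_n)$. Now \eqref{eq:key} gives a contradiction.

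Insert \eqref{eq:weak} into \eqref{eq:basic} and use $Cg_n\le\Delta_n+C^2g_n^2/\Delta_n$. This gives
\[
V_{n+1}\le V_n+C\bigl(V_n+\Delta_n^{-1}\bigr)(\Delta_n-\Delta_{n+1}).
\]
The discrete Gronwall inequality yields $V_n\le C(1+\ln(\Delta_0/\Delta_n))$. The same bound holds for $\max_{m\le n}V_m$. Since $g_n^2\le2\Delta_n/\gamma_n$ and $\Delta_n\to0$, the lower bound in \eqref{eq:gd} implies
\begin{equation}\label{eq:small}
V_n\varrho_n\to0.
\end{equation}

\emph{Step 2: Convergence of the realizations.} By \eqref{eq:small}, Proposition~\ref{prop:key} applies to every subsequence. Hence $(N^{\Theta_n})$ is precompact in $L^2$ and has at most countably many accumulation points. Moreover, $\|N^{\Theta_{n+1}}-N^{\Theta_n}\|\le C\varrho_n\to0$, so the set of accumulation points is connected. Thus $N^{\Theta_n}$ converges in $L^2$ to a function $N_*=N^\vt$ with $\vt$ stationary.

Suppose that some $J_i\ne0$. Along a subsequence as in Proposition~\ref{prop:key}, the function $N^{\vt_n}$ then jumps by at least a fixed amount across a piece of hyperplane of fixed size. But $N^{\Theta_n}$ has Lipschitz constant $O(V_n)$. Hence $\|N^{\Theta_n}-N^{\vt_n}\|^2\ge c/V_n$. By \eqref{eq:key} and $\Delta_n\ge0$, the left side is $O(\varrho_n)$. This contradicts \eqref{eq:small}. Therefore
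\[
N_*=u_*+\sum_{i=1}^k\mu_i\sigma(\omega_i),\qquad u_*,\omega_i\in\Aff_d,\quad|\omega_i|=1,\quad\mu_i\ne0.
\]
By (R1), the interfaces in every application of Proposition~\ref{prop:key} to a subsequence of $(\Theta_n)$ are exactly the hyperplanes $\{\omega_i=0\}$.

\emph{Step 3: The logarithmic corrections.} Put $e_i=\operatorname{sign}\mu_i$. For $\theta_j\ne0$ let $d_{ij}$ be the distance from $\theta_j/|\theta_j|$ to $\{\pm\omega_i\}$. Choose $\rho>0$ so that the closed $\rho$-neighborhoods of the points $\pm\omega_i$ are disjoint and consist of functions changing sign in $\Omega$. There is $\delta>0$ with the following two properties.
\begin{enumerate}[(a)]
\item For every $i$ and all large $n$, some neuron satisfies $d_{ij}<\rho$ and $e_iv_j\ge2\delta$.
\item Among the neurons with $d_{ij}\le\rho$ and $|v_j|\ge\delta/2$, the largest $d_{ij}$ tends to zero.
\end{enumerate}
Both follow from Proposition~\ref{prop:key}(ii) by considering subsequences. For (a), the convergence of $D_{i,n}$ gives some $j\in C_i$ with $e_iv_j|\theta_j|\ge|\mu_i|/(2H)$, and we use \eqref{eq:bal}. For (b), note that $|v_j|\ge\delta/2$ forces $M_j\to0$.

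For large $n$ define, at $\Theta_n$,
\[
Y_{ij}=\ln\frac{|\theta_j|+e_iv_j}{(\beta_j^\infty+\delta^2)^{1/2}+\delta}\quad(e_iv_j>0),\qquad
\Phi_{i,n}=\max\{Y_{ij}\colon d_{ij}<\rho,\ e_iv_j>0\}.
\]
Let $j_i=j_i(n)$ be a maximizer. Since $\beta_j(\Theta_n)\to\beta_j^\infty$, property (a) gives $\Phi_{i,n}>0$ and then $e_iv_{j_i}\ge\delta/2$ for large $n$. By (b) and $|\Theta_{n+1}-\Theta_n|\to0$, the neuron $j_i$ also competes in the maximum at time $n+1$.

Put $\xi_i=M_{j_i}\cdot\theta_{j_i}/|\theta_{j_i}|$. This number is invariant under flips. Direct differentiation gives $\nabla Y_{ij_i}\cdot\cG=2e_i\xi_i$. The second derivatives of $Y_{ij}$ are bounded where $|\theta_j|\ge\delta/4$ and $e_iv_j\ge\delta/4$. Consequently,
\begin{equation}\label{eq:Phi}
\Phi_{i,n+1}\ge\Phi_{i,n}-2\gamma_ne_i\xi_i-C\gamma_n^2g_n^2.
\end{equation}

\emph{Step 4: The Lyapunov inequality.} We claim that, for large $n$,
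\begin{equation}\label{eq:strong}
\Delta_n\le2X_n-2\sum_i\mu_i\xi_i+C\varrho_n^2.
\end{equation}
It suffices to prove this along a subsequence of any given subsequence. Apply Proposition~\ref{prop:key}, choose the signs of the $\omega_i$ so that $D_i=\mu_i\omega_i$, and arrange that each $j_i$ is constant. Then $j_i\in C_i$.

We check that these indices satisfy the condition in Proposition~\ref{prop:key}(iii). For $j\in C_i$ with $e_iv_j>0$, maximality, \eqref{eq:bal}, and $|v_{j_i}|\ge\delta/2$ give $|v_j|\le|\theta_j|\le C|v_{j_i}|$. Since $D_{i,n}\cdot\omega_i$ is bounded, the other neurons of $C_i$ satisfy $v_j^2\le|v_j||\theta_j|\le Cv_{j_i}^2$.

So \eqref{eq:key} holds for these indices. Also, $D_{i,n}$ and $\mu_i\theta_{j_i}/|\theta_{j_i}|$ both differ from $\mu_i\omega_i$ by $O(|\vt_n-\vt|)$. Therefore
\[
2\sum_i|M_{j_i}\cdot D_{i,n}-\mu_i\xi_i|\le C\varrho_n|\vt_n-\vt|\le|\vt_n-\vt|^2+C\varrho_n^2,
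\]
and \eqref{eq:strong} follows.

Since $\Phi_{i,n}\le C+\frac12\ln V_n$, we can choose $C_0$ such that
\[
W_n:=V_n-4\sum_i|\mu_i|\Phi_{i,n}+C_0\ge\tfrac12V_n.
\]
Combining \eqref{eq:basic}, \eqref{eq:Phi}, and \eqref{eq:strong} gives, for large $n$,
\begin{equation}\label{eq:lyap}
W_{n+1}+4\gamma_n\Delta_n\le(1+C\gamma_ng_n^2)\,W_n.
\end{equation}

\emph{Step 5: Conclusion.} Because $\sum_n\gamma_ng_n^2<\infty$, inequality \eqref{eq:lyap} shows that $\sup_nV_n<\infty$ and $\sum_n\gamma_n\Delta_n<\infty$. Then $\inf_n\gamma_n>0$ by \eqref{eq:gd}. The decreasing sequence $\Delta_n$ is therefore summable, and so $n\Delta_n\to0$. The functions $N^{\Theta_n}$ are uniformly Lipschitz continuous, so they converge uniformly to $N_*$. Every accumulation point $z_*$ of $(\Theta_n)$ lies in $\cC$, is critical, and has realization $N_*$.

For piecewise polynomial $f$ the risk of an ordinary shallow ReLU network is semialgebraic \cite[Section~4]{EJRW}. An affine part can be represented by two more neurons, and partial minimization preserves semialgebraicity. Thus $\cL$ is semialgebraic. By \cite[Theorem~2.9]{ABS}, a bounded sequence converges if a continuous semialgebraic function decreases by at least $c|\Theta_{n+1}-\Theta_n|^2$ in each step and has a subgradient at $\Theta_{n+1}$ of norm at most $C|\Theta_{n+1}-\Theta_n|$. Lemma~\ref{lem:descent} and $\inf_n\gamma_n>0$ verify both conditions.
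\end{proof}

\subsection{Gradient flow processes}

\begin{theorem}\label{thm:gf}
Let $f$ be regular, and let $\Theta$ be continuous on $[0,\infty)$ with $\Theta_0\in\cC$ and $\Theta_t=\Theta_0-\int_0^t\cG(\Theta_s)\,ds$. Then $\sup_t|\Theta_t|<\infty$. There is a critical point $z_*$ such that $N^{\Theta_t}\to N^{z_*}$ uniformly and $\cL(\Theta_t)-\cL(z_*)=o(1/t)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gf}]
We use the notation of the preceding proof, with $t$ in place of $n$. The $\beta_j$ are constant, so $\Theta$ stays in $\cC$ and is continuously differentiable. The relations \eqref{eq:basic} become $\dot\Delta=-g^2$ and $\dot V=-8X$. By \eqref{eq:lip} and Gronwall's inequality, $g_t/2\le g_{t+s}\le2g_t$ for $0\le s\le c/V_t$. Hence we may assume $g>0$, and we have $g_t^2\le CV_t\Delta_t$.

The proofs of \eqref{eq:weak} and \eqref{eq:strong} apply to arbitrary sequences of times tending to infinity. From \eqref{eq:weak} we get $\dot V\le C(V+\Delta^{-1})|\dot\Delta|$ and thus \eqref{eq:small}. In Step 2, connectedness now follows from continuity in $t$. In Step 3, every maximizing neuron competes in the maximum at all nearby times. So $\Phi_i$ is eventually locally Lipschitz continuous, with $\dot\Phi_i=-2e_i\xi_i$ almost everywhere. Inequality \eqref{eq:lyap} becomes $\dot W+4\Delta\le Cg^2W$, and the first paragraph of Step 5 completes the proof.
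\end{proof}

\section{Networks without the affine part}\label{sec:plain}

We close by showing that genericity does not suffice for networks with only an outer bias. In the following example the obstruction persists under all uniformly small perturbations of the target. It applies to every method which decreases the risk along a continuous path.

\begin{prop}\label{prop:plain}
Let $d\ge2$ and consider the risk $\|c+\sum_{j=1}^4v_j\sigma(\theta_j)-f\|^2$, where $c\in\R$ is a further parameter. For every $f$ in some non-empty open subset of $C(\Omega)$ there is a non-empty open set of parameters from which no continuous path with non-increasing risk accumulates at a critical point.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Write $x=(s,y)$ with $s=x_1$. Fix two positive and two negative outer weights and absorb their moduli into the $\theta_j$. The network then takes the form
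\[
c+\sigma(u_1+K_1)-\sigma(-u_1)+\sigma(-u_2)-\sigma(u_2-K_2),\qquad u_i,K_i\in\Aff_d.
\]
Put $A=c+u_1-u_2$. Where $\partial_su_1>0$, introduce coordinates $\eps>0$ and $\zeta=(t_1,t_2,\tau,A,K_1,K_2)$ by
\[
\eps u_1=s-t_1-\tau\cdot y,\qquad\eps u_2=s-t_2-\tau\cdot y-\eps(A-A(0)).
\]
The network equals $\int_0^1N_\lambda\,d\lambda$, where
\[
N_\lambda=A+K_1\ind_{\{\eps u_1+\lambda\eps K_1>0\}}+K_2\ind_{\{\eps u_2-\lambda\eps K_2>0\}}.
\]
We work near $\eps=0$ and $(t_1,t_2,\tau)=(-\frac13,\frac13,0)$. Computing the variance in $\lambda$ shows that the risk is
\[
F(\eps,\zeta)=\int_0^1\|N_\lambda-f\|^2d\lambda-\sum_{i=1}^2\eps\,\kappa_i(\eps,\zeta)\int_{\{\eps u_i=0\}\cap\Omega}|K_i|^3\,dy
\]
with smooth functions $\kappa_i$. Thus $F$ is $C^1$ up to $\eps=0$ and depends continuously in $C^1$ on $f\in C(\Omega)$. For polynomial $f$ it is $C^2$.

Take $f=s^2+x_2+\eta s^2x_2$. At $\eps=0$ we obtain all functions that are affine on each of three parallel slabs. For $\eta=0$, the best such approximation on a single fiber has squared error $\frac1{180}\sum_{i=1}^3l_i^5$, where the $l_i$ are the lengths of the three intervals. The integral of this error over $y$ has a non-degenerate minimum at $(t_1,t_2,\tau)=(-\frac13,\frac13,0)$. There it is attained by a unique $(A,K_1,K_2)$, and $F$ is a strictly convex quadratic function of these variables. Hence $F(0,\cdot)$ has a non-degenerate local minimum $\zeta_0$. At $\zeta_0$ there are no jumps, and the residual equals $-\frac2{27}$ on both interfaces.

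For small $\eta$ the implicit function theorem gives a strict local minimum $\zeta_\eta=\zeta_0+O(\eta)$. The symmetry $s\mapsto-s$ forces $\tau=0$. The $x_2$-slope on each slab is therefore $1$ plus $\eta$ times the mean of $s^2$ over it, and so $\partial_{x_2}K_2=\frac49\eta+O(\eta^2)$. Each $K_i$ is $O(\eta)$ on its interface.

Let $Z(y)$ be the squared residual on the left of the second interface minus that on the right. Then $Z=\frac4{27}K_2+O(\eta^2)$, and stationarity in $t_2$ gives $\int Z\,dy=0$. Consequently, integrating over the second interface,
\[
\partial_\eps F(0,\zeta_\eta)=\int(A-A(0))Z\,dy+O(\eta^2)=\frac{16\eta}{243}\int x_2^2\,dy+O(\eta^2).
\]
Fix a small $\eta>0$. There are then $\eps_0>0$ and a closed ball $U$ around $\zeta_\eta$ with two properties: $\partial_\eps F>0$ on $[0,\eps_0]\times U$, and $F>F(0,\zeta_\eta)$ on the compact set $(\{\eps_0\}\times U)\cup([0,\eps_0]\times\partial U)$. Both persist under uniformly small changes of $f$.

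A path with non-increasing risk which starts with $\eps>0$ close to $(0,\zeta_\eta)$ therefore stays in $(0,\eps_0)\times U$. In this region no $v_j\theta_j$ vanishes, so the outer weights keep their signs. Any accumulation point in parameter space has $\eps>0$ and $\partial_\eps F>0$, and so it is not critical.
\end{proof}

\end{document}
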